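\documentclass[12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\parskip=\medskipamount

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title[A Short Proof of Hausdorff Continuity]{A Short Proof of Hausdorff Continuity for Compactly Supported Free Convolution Semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a compactly supported probability measure $\mu$ on $\mathbb{R}$, Williams proved that the support of the free convolution power $\mu_{t}$ is a Hausdorff continuous function of $t>1$. We derive this theorem from the definition of $\mu_{t}$ by one application of the Cauchy--Schwarz inequality and one of Rouch\'{e}'s theorem. The proof uses no regularity theory for $\mu_{t}$. It also gives an explicit modulus of continuity that depends only on the mean and variance of $\mu$.
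\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ be a compactly supported Borel probability measure on $\mathbb{R}$, and write $\boxplus$ for \textit{free additive convolution} \cite{V1}. Nica and Speicher \cite{NS1} constructed the \textit{free convolution semigroup} $\{\mu_{t}\}_{t\geq 1}$, for which $\mu_{1}=\mu$ and $\mu_{r}\boxplus\mu_{t}=\mu_{r+t}$. We compare the supports of these measures in the \textit{Hausdorff metric}. For nonempty compact sets $A$ and $B$, the distance $d_{H}(A,B)$ is the least $\delta$ such that every point of either set is within $\delta$ of the other set.

We prove the following.

\begin{theorem}\label{MainT}
Suppose that $\mu$ has compact support, mean $m$ and variance $\sigma^{2}$. Then $t\mapsto\supp(\mu_{t})$ is Hausdorff continuous on $(1,\infty)$. More precisely, for $1<r\leq t$,
\begin{equation}\label{modulus}
d_{H}\big(\supp(\mu_{r}),\supp(\mu_{t})\big)\leq |m|(t-r)+2\sigma\left(\sqrt{t-1}-\sqrt{r-1}\right).
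\end{equation}
\end{theorem}

Corollary \ref{Levy} gives the analogue for compactly supported free L\'{e}vy processes at positive times.

The continuity statement is the main theorem of Williams \cite{W}. His proof starts from Huang's parametrization \cite{H} of the absolutely continuous part of $\mu_{t}$. It establishes the continuity of the parameter sets, then of certain curves above these sets, and then of the images of the curves. Further arguments handle the atoms and the times at which they disappear. Deng and Zhong \cite{DZ} follow the same plan for multiplicative semigroups, with a shorter treatment of the curves.

Our proof needs none of these steps. Near infinity, the Cauchy transforms of $\mu_{r}$ and $\mu_{t}$ differ by an explicit change of variable. We show that this change of variable is uniformly close to the identity on the whole complement of $\supp(\mu_{t})$, and then we invert it. We are not aware of an earlier appearance of this proof or of the estimate \eqref{modulus}. The ingredients are familiar, and we credit them where they are used.

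\section{Preliminaries}

Let $\nu$ be a compactly supported probability measure on $\mathbb{R}$. Its \textit{Cauchy transform} and \textit{$F$-transform} are
$$ G_{\nu}(z):=\int_{\mathbb{R}}\frac{d\nu(x)}{z-x},\qquad F_{\nu}(z):=\frac{1}{G_{\nu}(z)}. $$
The function $G_{\nu}$ is analytic on $\mathbb{C}\setminus\supp(\nu)$ and commutes with complex conjugation. Taking imaginary parts shows that it has no zeros off $\mathbb{R}$ and that
\begin{equation}\label{imag}
\frac{\Im F_{\nu}(z)}{\Im z}=\int_{\mathbb{R}}\left|\frac{F_{\nu}(z)}{z-x}\right|^{2}d\nu(x),\qquad z\notin\mathbb{R}.
\end{equation}
In particular, $F_{\nu}$ maps the upper half-plane $\mathbb{C}^{+}$ into itself. We use the Stieltjes inversion formula in the following form: if $U\subset\mathbb{C}$ is open and the restriction of $G_{\nu}$ to $U\setminus\mathbb{R}$ extends analytically to $U$, then $U\cap\supp(\nu)=\emptyset$.

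Since $G_{\nu}(z)=1/z+O(1/z^{2})$, the function $G_{\nu}$ maps a neighborhood of $\infty$ conformally onto a neighborhood of $0$. Its inverse has the form $\zeta\mapsto 1/\zeta+R_{\nu}(\zeta)$, where the \textit{$R$-transform} $R_{\nu}$ is analytic near $0$. The only result from free probability that we need is the one that defines the semigroup.

\begin{theorem}[\cite{NS1}; see also \cite{NS2}, Lecture 14]\label{NS}
Let $\mu$ be a compactly supported probability measure on $\mathbb{R}$ and let $t\geq 1$. There is a unique compactly supported probability measure $\mu_{t}$ on $\mathbb{R}$ such that $R_{\mu_{t}}=tR_{\mu}$ near $0$.
\end{theorem}

We abbreviate $G_{t}:=G_{\mu_{t}}$, $F_{t}:=F_{\mu_{t}}$ and $S_{t}:=\supp(\mu_{t})$, and we set
$$ E_{t}(z):=\frac{z-F_{t}(z)}{t}. $$
Fix $r,t\geq 1$. For $|z|$ large and $\zeta=G_{t}(z)$, we have $z=1/\zeta+tR_{\mu}(\zeta)$. Hence $E_{t}(z)=R_{\mu}(\zeta)$ and $z+(r-t)E_{t}(z)=1/\zeta+rR_{\mu}(\zeta)$. Applying $G_{r}$ gives
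\begin{equation}\label{change}
G_{r}\big(z+(r-t)E_{t}(z)\big)=G_{t}(z)\qquad\text{for $|z|$ large.}
\end{equation}
Note that $r$ may lie on either side of $t$.

\section{Main Results}

Throughout this section, $\mu$ has compact support, mean $m$ and variance $\sigma^{2}$. Theorem \ref{MainT} follows from two propositions.

The first is a counterpart of Biane's bound on the Cauchy transform of a semicircular convolution \cite{B}, and we do not claim it as new. It can also be extracted from \cite[Lemma 3.4]{H} and Maassen's representation of $F_{\mu}$ \cite{M}. In the direct proof below, $\omega$ is the subordination function of Belinschi and Bercovici \cite{BB}. For real arguments, the computation of the variance of $f$ appears in \cite[Lemma 4.2]{BBH}, following Lehner \cite{L}.

\begin{proposition}\label{bounded}
For $t>1$, the function $E_{t}$ is analytic on $\mathbb{C}\setminus S_{t}$, where it satisfies
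$$ |E_{t}(z)-m|\leq\frac{\sigma}{\sqrt{t-1}}. $$
\end{proposition}

\begin{proof}
The function
$$ \omega(z):=z+(1-t)E_{t}(z)=\frac{1}{t}\,z+\frac{t-1}{t}\,F_{t}(z) $$
maps $\mathbb{C}^{+}$ into itself. By \eqref{change} with $r=1$ and the identity theorem, $F_{\mu}\circ\omega=F_{t}$ on all of $\mathbb{C}^{+}$.

Fix $z\in\mathbb{C}^{+}$, and put $w:=\omega(z)$ and $a:=F_{t}(z)=F_{\mu}(w)$. The formula for $\omega$ gives
$$ w-a=E_{t}(z),\qquad \frac{\Im a}{\Im w}<\frac{t}{t-1}. $$
Let $f(x):=a/(w-x)$. Then $\int f\,d\mu=1$ and $xf(x)=wf(x)-a$. Using these two facts and \eqref{imag}, we obtain
$$ \int_{\mathbb{R}}(x-m)(f(x)-1)\,d\mu(x)=w-a-m=E_{t}(z)-m, $$
$$ \int_{\mathbb{R}}|f(x)-1|^{2}\,d\mu(x)=\frac{\Im a}{\Im w}-1<\frac{1}{t-1}. $$
The Cauchy--Schwarz inequality now gives the bound on $\mathbb{C}^{+}$, and conjugation gives it on the lower half-plane $\mathbb{C}^{-}$.

Finally, $E_{t}$ is meromorphic on $\mathbb{C}\setminus S_{t}$. Since it is bounded off $\mathbb{R}$, it has no poles, and the bound extends to $\mathbb{R}\setminus S_{t}$ by continuity.
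\end{proof}

In the second proposition we locate a support by continuing a Cauchy transform through an inverse function. This device was used by Bercovici and Voiculescu \cite{BV} and by Kargin \cite{K} to control supports in the free central limit theorem.

\begin{proposition}\label{inclusion}
Let $t>1$ and $r\geq 1$. Every point of $S_{r}$ lies within distance
$$ \delta:=|r-t|\left(|m|+\frac{\sigma}{\sqrt{t-1}}\right) $$
of $S_{t}$.
\end{proposition}

\begin{proof}
By Proposition \ref{bounded}, the function $h(z):=z+(r-t)E_{t}(z)$ is analytic on $\mathbb{C}\setminus S_{t}$ and satisfies $|h(z)-z|\leq\delta$. Let
$$ U:=\{u\in\mathbb{C}:\dist(u,S_{t})>\delta\}. $$
Given $u\in U$, take a disk centered at $u$ with radius strictly between $\delta$ and $\dist(u,S_{t})$. On its boundary $|h(z)-z|<|z-u|$, so by Rouch\'{e}'s theorem the equation $h(z)=u$ has exactly one solution in the disk. It has no others, since every solution satisfies $|z-u|\leq\delta$. Thus $h$ maps the open set $h^{-1}(U)$ bijectively onto $U$. The inverse $k:U\to\mathbb{C}\setminus S_{t}$ is therefore analytic, and $|k(u)-u|\leq\delta$.

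By \eqref{change}, $G_{r}(u)=G_{t}(k(u))$ for $|u|$ large. Each of the sets $U\cap\mathbb{C}^{\pm}$ is connected, because moving vertically away from $\mathbb{R}$ increases the distance to $S_{t}$ and leads into the half-plane $\{\pm\Im u>\delta\}\subset U$. Hence $G_{r}=G_{t}\circ k$ on all of $U\setminus\mathbb{R}$. The right-hand side is analytic on $U$, so Stieltjes inversion gives $U\cap S_{r}=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MainT}]
Let $1<r\leq t$. We apply Proposition \ref{inclusion} as stated, and again with $r$ and $t$ exchanged, to get
\begin{equation}\label{lipschitz}
d_{H}(S_{r},S_{t})\leq(t-r)\left(|m|+\frac{\sigma}{\sqrt{r-1}}\right).
\end{equation}
This proves continuity.

For the finer estimate, apply \eqref{lipschitz} to each interval of a partition of $[r,t]$ and use the triangle inequality. The result is a bound by a Riemann sum. As the mesh tends to zero, we obtain
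$$ d_{H}(S_{r},S_{t})\leq\int_{r}^{t}\left(|m|+\frac{\sigma}{\sqrt{s-1}}\right)ds, $$
which is \eqref{modulus}.
\end{proof}

The distributions of a compactly supported \textit{free L\'{e}vy process} form a family $\{\mu_{t}\}_{t\geq 0}$ of compactly supported probability measures with $R_{\mu_{t}}=tR_{\mu}$ for all $t\geq 0$. As remarked in \cite{W}, this case reduces to the previous one by a change of time.

\begin{corollary}\label{Levy}
For such a family and $0<r\leq t$,
$$ d_{H}(S_{r},S_{t})\leq|m|(t-r)+2\sigma\left(\sqrt{t}-\sqrt{r}\right). $$
\end{corollary}

\begin{proof}
Let $0<\epsilon<r$. The first two Taylor coefficients of an $R$-transform are the mean and the variance, so $\mu_{\epsilon}$ has mean $\epsilon m$ and variance $\epsilon\sigma^{2}$. Theorem \ref{MainT}, applied to $\mu_{\epsilon}$ at the times $r/\epsilon$ and $t/\epsilon$, gives
$$ d_{H}(S_{r},S_{t})\leq|m|(t-r)+2\sigma\left(\sqrt{t-\epsilon}-\sqrt{r-\epsilon}\right). $$
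Now let $\epsilon\downarrow 0$.
\end{proof}

\section{Conclusion}

One classical example shows that the constants in \eqref{modulus} cannot be lowered and that the time $t=1$ must be excluded. Let $\mu=\frac{1}{2}(\delta_{-1}+\delta_{1})$, so that $F_{\mu}(w)=w-1/w$. In the proof of Proposition \ref{bounded} we then have $E_{t}=1/\omega$, and hence $z=\omega+(t-1)/\omega$. Solving for $\omega$ gives
$$ F_{t}(z)=\frac{(t-2)z+t\sqrt{z^{2}-4(t-1)}}{2(t-1)},\qquad t>1. $$
Here the square root is analytic off $I_{t}:=[-2\sqrt{t-1},2\sqrt{t-1}]$ and asymptotic to $z$ at infinity. The boundary values of $F_{t}$ are nonreal in the interior of $I_{t}$, so $I_{t}\subset S_{t}$. Thus $0\in S_{t}$ for every $t>1$, while $S_{1}=\{-1,1\}$, and continuity fails at $t=1$.

For $t\geq 2$, the function $F_{t}$ has no zeros on $\mathbb{R}\setminus I_{t}$, so $S_{t}=I_{t}$. By an affine change of variable, the measure $\frac{1}{2}(\delta_{m-\sigma}+\delta_{m+\sigma})$ has
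$$ S_{t}=\left[tm-2\sigma\sqrt{t-1},\ tm+2\sigma\sqrt{t-1}\right],\qquad t\geq 2. $$
For every mean and variance, equality in \eqref{modulus} is therefore attained whenever $2\leq r\leq t$.

\end{document}
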